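\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,mathtools,enumerate}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\newcommand{\e}{\varepsilon}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
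\newcommand{\cZ}{\mathcal{Z}}

\title[Private synthetic data for time windows]{Online Private Synthetic Data for Time Windows:\\ a Carleson Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine which accuracy requirements on the time windows of a data stream can be met simultaneously by differentially private synthetic data. For a stream in $[0,1]^d$ with $d\ge2$, prescribe an arbitrary expected 1-Wasserstein error for every window. Up to an absolute constant factor, these errors are attainable if and only if they satisfy a Carleson packing condition, with exponent $1$ for pure privacy and exponent $2$ for concentrated privacy. The algorithm is online and runs in polynomial time, and the lower bound holds even offline. Under pure $\e$-privacy, serving all windows up to time $T$ costs a factor $\Theta(\log^{1/d}(\e T))$ over serving each window alone. On an infinite stream the attainable rates obey an integral test. The windows starting in a given set of times can all be served at the offline rate exactly when that set is porous.
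\end{abstract}

\maketitle

\section{Introduction}

Differential privacy (DP) limits what a published analysis can reveal about any one record \cite{dwork2014}. A private synthetic dataset is a convenient form of publication, since it can be analyzed repeatedly at no further cost in privacy. When the records arrive as a stream, the synthetic dataset has to be kept up to date as well.

Many questions about a stream concern a period of time: the cases of the last two weeks, say, or the trips made since a road was closed. A synthetic copy of the whole history may say nothing about such a period. One can make a separate copy for each period of interest, but overlapping periods compete for the privacy budgets of the same records. This paper describes that competition up to an absolute constant factor in the accuracy.

\subsection{Continual release and time windows}
In the continual release model \cite{dwork2010,chan2011}, an algorithm publishes after every arrival, and the whole sequence of publications must be private. Bolot et al.\ \cite{bolot2013} studied counts over sliding windows in this model. They served all window lengths at once by giving the dyadic intervals of length $2^k$ a budget proportional to $k^{-\beta}$, with $\beta>1$. Ghazi et al.\ \cite{ghazi2022} compared cumulative, fixed-length and arbitrary windows for counting distinct items. See \cite{arkhipov2026} for recent bounds on continual counting.

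\subsection{Private synthetic data in the Wasserstein distance}
For $n$ points in $[0,1]^d$ with $d\geq2$, the optimal offline error in the 1-Wasserstein distance is of order $(\e n)^{-1/d}$ \cite{bsv2024,hvz2023}. Recent refinements treat smooth queries \cite{ding2026} and data of low intrinsic dimension \cite{he2026,zare2026}. Synthetic data for streams are studied in \cite{bun2024,kumar2024,hvz2024}.

Our starting point is the work of He, Vershynin and Zhu \cite{hvz2024}. At each time $t$, their algorithm turns $x_1,\dots,x_t$ into a list $\cY_t=(y_{1,t},\dots,y_{t,t})$ with expected Wasserstein error $O(\log(t)(\e t)^{-1/d})$. The order of the list plays no role in that guarantee. We ask whether the first index can serve as a time stamp:
\begin{quote}
\emph{For which pairs $s\le t$, and to what accuracy, can $y_{s,t},\dots,y_{t,t}$ be a synthetic copy of $x_s,\dots,x_t$?}
\end{quote}

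\subsection{Main results}
Throughout, $d\ge2$, $0<\e\le1$, and $\Omega=[0,1]^d$ carries the $\ell_\infty$-norm. We treat two notions of privacy together. An algorithm is \emph{$\e$-private of type $1$} if it is $\e$-DP, and \emph{$\e$-private of type $2$} if it is $(\e^2/2)$-zero-concentrated DP. The type is denoted by $p$.

A \emph{window} is an interval $I=[s,t]$ in $\N=\{1,2,\dots\}$. Its true and synthetic empirical measures are
\[
\mu_I=\frac1{|I|}\sum_{i\in I}\delta_{x_i},\qquad
\nu_I=\frac1{|I|}\sum_{i\in I}\delta_{y_{i,t}}.
\]
A \emph{profile} is any function $\alpha$ from windows to $(0,\infty)$. An algorithm \emph{attains} $\alpha$ if
\begin{equation}\label{eq:attain}
\E W_1(\mu_I,\nu_I)\le\alpha(I)\quad\text{for every stream and every window }I.
\end{equation}
The profile is known to the algorithm. A value $\alpha(I)\ge1$ imposes no requirement on $I$.

A \emph{block} is a window of the form $[i2^k+1,(i+1)2^k]$ with integers $i,k\ge0$. The \emph{core} of a window is the leftmost of the longest blocks that it contains. The \emph{demand} of a block $J$ is
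\[
a_J=\frac1{|J|}\max\big\{\alpha(I)^{-d}:\ I\text{ has core }J,\ \alpha(I)<1\big\},
\qquad \max\emptyset=0 .
\]
By the offline rate, this is roughly the budget that the most exacting window with core $J$ would need if it were served alone. Define
\begin{equation}\label{eq:carleson}
\Lambda_p(\alpha)=\sup_L\bigg(\frac1{|L|}\sum_{J\subset L}|J|\,a_J^p\bigg)^{1/p},
\end{equation}
where $L$ and $J$ range over blocks. A bound on \eqref{eq:carleson} is a dyadic form of Carleson's packing condition \cite{carleson1962}.

\begin{theorem}[Attainable profiles]\label{thm:main}
There is an absolute constant $C$ such that the following holds for all $d\ge2$, $0<\e\le1$, $p\in\{1,2\}$ and all profiles $\alpha$.
\begin{enumerate}[(a)]
\item If $\Lambda_p(\alpha)\le\e$, then some online algorithm that is $\e$-private of type $p$ attains $C\alpha$.
\item If an algorithm that is $\e$-private of type $p$ attains $\alpha$, then $\Lambda_p(C\alpha)\le\e$. This holds even if the algorithm sees the whole stream in advance and outputs an arbitrary probability measure $\nu_I$ for each window.
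\end{enumerate}
\end{theorem}

The algorithm in (a) takes time polynomial in $t$ and $d$ at step $t$; see Section~\ref{sec:time}. Plain composition of offline algorithms would require $\sum_{J\ni t}a_J^p\le\e^p$ for \emph{every} record $t$. Condition \eqref{eq:carleson} asks only for a bound on \emph{average} over each block, counting the demands inside that block. The sum for every single record may well be infinite.

We give three consequences. In each of them, all algorithms are online and $\e$-private of type $p$.

\begin{corollary}[The price of all windows]\label{cor:all}
Let $\e T\ge4$. The infimum of the numbers $R$ such that some algorithm has expected error at most $R(\e|I|)^{-1/d}$ on all windows $I\subset[1,T]$ is within absolute constant factors of
\[
\big(\log(\e T)\big)^{1/(pd)} .
\]
\end{corollary}

\begin{corollary}[Integral test]\label{cor:test}
Fix $\e$ and $d$, and let $f:\N\to(0,\infty)$ be nonincreasing with limit $0$. Some algorithm has expected error $O(f(|I|))$ on all windows of an infinite stream if and only if
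\[
\sum_{k\ge0}\big(2^kf(2^k)^d\big)^{-p}<\infty .
\]
\end{corollary}

For example, under pure privacy the error on windows of length $m$ can be
\[
O\bigg(\Big(\frac{\log m\,(\log\log m)^2}{m}\Big)^{1/d}\bigg)
\quad\text{but not}\quad
O\bigg(\Big(\frac{\log m\,\log\log m}{m}\Big)^{1/d}\bigg).
\]
There is no best rate, because the terms of a convergent positive series can always be multiplied by a sequence increasing to infinity without destroying convergence.

Call $A\subset\N$ \emph{porous} if, for some $k\geq1$, every block $L$ with $|L|\ge2^k$ contains a block of length $2^{-k}|L|$ that is disjoint from $A$.

\begin{corollary}[Prescribed starting times]\label{cor:porous}
Fix $\e$ and $d$. Some algorithm has expected error $O((\e|I|)^{-1/d})$ on all windows starting in $A$ if and only if $A$ is porous. In that case the implied constant depends only on $k$.
\end{corollary}

The number of starting times does not decide the matter. The squares are not porous. The integers with no digit $1$ in base $3$ are porous, although about $T^{0.63}$ of them lie below $T$.

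\subsection*{Comparison to previous results}
The problem in \cite{hvz2024} is the case $A=\{1\}$ of Corollary~\ref{cor:porous}. There we get $O((\e t)^{-1/d})$, so the factor $\log t$ conjectured in \cite{hvz2024} to be necessary is not. Corollary~\ref{cor:all} shows that a logarithmic loss does appear once all windows are required, and gives its exponent.

The sufficiency in Corollaries~\ref{cor:all} and~\ref{cor:test} is essentially the budget splitting of \cite{bolot2013} applied to the offline algorithm of \cite{hvz2023}. To our knowledge, the matching lower bounds and the criterion for arbitrary profiles are new. The lower bounds of \cite{bsv2024} concern a single window. Those for counting \cite{dwork2010,bolot2013} detect polylogarithmic errors, whereas a window of length $m$ here tolerates a total transport cost of order $m^{1-1/d}$.

For (a), a record contributes less to a long block if it has already spent much on shorter ones. This extends the idea in \cite{hvz2024} that finer partitions may neglect the earliest data. The stopping-time argument of John and Nirenberg \cite{john1961} shows that few records are affected. For (b), we build one random stream that hides independent parameters at all the demanded scales of time and space. Its density is a variant of the Riesz products used by Hal\'asz \cite{halasz1981} in discrepancy theory; for other uses of discrepancy in privacy, see \cite{muthu2012}. Such products can concentrate on few cubes, which would hide most of the parameters from the Wasserstein distance. A thinning lemma prevents this. We conclude with two standard tools: group privacy as in \cite{hardt2010}, and the fingerprinting identity of \cite{dwork2015,bun2017}.

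We do not treat $d=1$, where our geometric series diverge, or the exact dependence on $\delta$ under $(\e,\delta)$-DP.

\subsection*{Organization of the paper}
Section~\ref{sec:prelim} collects definitions, and Section~\ref{sec:alg} describes the algorithm. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the two parts of Theorem~\ref{thm:main}. Section~\ref{sec:cor} derives the corollaries, and Section~\ref{sec:time} bounds the running time. Appendix~\ref{sec:app} analyzes the offline subroutine.

\section{Preliminaries}\label{sec:prelim}

The notation $\lesssim$ hides absolute constants only, and $\subset$ allows equality.

\subsection{Differential privacy}
Two streams $\cX,\cX'\in\Omega^\N$ are \emph{neighbors} if they agree at all times but one.

\begin{definition}[\cite{dwork2014,bun2016}]
A randomized algorithm $\cM$ is \emph{$\e$-DP} if
$\mathbb P(\cM(\cX)\in S)\le e^\e\,\mathbb P(\cM(\cX')\in S)$
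for all neighbors and all measurable $S$. It is \emph{$\rho$-zero-concentrated DP} if, for all neighbors and all $\lambda>1$, the R\'enyi divergence of order $\lambda$ between the laws of $\cM(\cX)$ and $\cM(\cX')$ is at most $\rho\lambda$.
\end{definition}

When there are countably many outputs, it is equivalent to impose the condition on every finite collection of them. An $\eta$-DP algorithm is $(\eta^2/2)$-zero-concentrated DP \cite{bun2016}. We use the following standard facts \cite{dwork2014,bun2016}.

\begin{enumerate}[(P1)]
\item Both notions survive post-processing. Suppose that $\eta_i$-DP algorithms are run independently on the records indexed by fixed sets $S_i\subset\N$. If $\sum_{i:\,t\in S_i}\eta_i^p\le\e^p$ for all $t$, then their joint output is $\e$-private of type $p$.
\item For either type, the Kullback--Leibler divergence between the output laws on neighbors is at most $\e^2/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. By the Donsker--Varadhan inequality, every bounded measurable $\Phi$ satisfies
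\[
\E\Phi(\cM(\cX))\le \e^2/2+\log\E e^{\Phi(\cM(\cX'))}.
\]
\item If $\cM$ is $\e$-DP and $\cX,\cX'$ differ at no more than $n$ times, then $\E\Phi(\cM(\cX))\le e^{\e n}\E\Phi(\cM(\cX'))$ for all measurable $\Phi\ge0$.
\end{enumerate}

\subsection{Wasserstein distance}
For probability measures on $\Omega$, $W_1(\mu,\nu)$ is the least value of $\E\|X-Y\|_\infty$ over couplings $X\sim\mu$, $Y\sim\nu$. By Kantorovich--Rubinstein duality, it equals the supremum of $\mu(\phi)-\nu(\phi)$ over 1-Lipschitz $\phi$, where $\mu(\phi)=\int\phi\,d\mu$.

For multisets $U,V$ of the same size $n$, let $\cT(U,V)$ be the least total length of a perfect matching between them. This is $n$ times the distance $W_1$ between their empirical measures. It satisfies the triangle inequality, and for multiset unions
\begin{equation}\label{eq:subadd}
\cT(U\cup U',V\cup V')\le\cT(U,V)+\cT(U',V').
\end{equation}

\subsection{Online synthetic data}
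An \emph{online} algorithm computes $\cY_t\in\Omega^t$ from $x_1,\dots,x_t$ and its own randomness. Privacy refers to the whole sequence $(\cY_1,\cY_2,\dots)$. As in \cite{hvz2024}, the entry $y_{i,t}$ may change with $t$.

\begin{remark}
For $p=1$, Corollary~\ref{cor:test} needs this freedom. Suppose that a single $\e$-DP sequence $y_1,y_2,\dots$ has expected error at most $f(|I|)$ on all windows, and that $f(m)\le1/2$. Let $\bar y_I$ be the mean first coordinate of the $y_i$ with $i\in I$, where $|I|=m$. If the stream equals $(1,\dots,1)$ on $I$ and $0$ elsewhere, then $\E\bar y_I\ge1/2$. By (P3), the zero stream gives $\E\bar y_I\ge e^{-\e m}/2$ for every such $I$. Averaging over consecutive windows, $f(km)\ge e^{-\e m}/2$ for all $k$, so $f$ cannot tend to zero.
\end{remark}

\section{Online synthetic data for windows}\label{sec:alg}

In this section and the next, $\Lambda_p(\alpha)\le\e$. In particular, $a_K\le\e$ for every block $K$.

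\subsection{Binary partition of time}
Any two blocks are nested or disjoint. If $I$ has core $K$, then $|I|<4|K|$, since otherwise $I$ would contain a block of length $2|K|$.

A block $J$ is \emph{ripe} at time $t$ if $\max J+|J|-1\le t$. Let $\cP_t$ be the family of maximal ripe blocks. All singletons in $[1,t]$ are ripe, so $\cP_t$ partitions $[1,t]$.

\begin{lemma}\label{lem:ripe}
The family $\cP_t$ has at most two blocks of each length. If $J\in\cP_t$ meets $I=[s,t]$, then $|J|\le|I|$.
\end{lemma}

\begin{proof}
If $J\in\cP_t$, then $J$ is ripe and its parent is not. Hence $t+1-3|J|<\max J\le t+1-|J|$, and this range contains two multiples of $|J|$. If $J$ meets $I$, then $|J|\le t+1-\max J\le t+1-s$.
\end{proof}

\subsection{Main algorithm}
Algorithm~\ref{alg:main} splits each block $J$ into \emph{layers} $J^{(0)},J^{(1)},\dots$ with budgets $\eta_{J,0},\eta_{J,1},\dots$. These are defined in Section~\ref{sec:budget} and do not depend on the data. When a block ends, the algorithm synthesizes its layers separately. It then assigns time stamps to the new points by matching them with the points already made for the two halves of the block.

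\begin{algorithm}
\caption{Online synthetic data for windows}\label{alg:main}
\begin{algorithmic}
\State {\bf Input:} $\e$, $p$, a profile with $\Lambda_p(\alpha)\le\e$, and a stream $x_1,x_2,\dots$
\For{$t=1,2,\dots$}
\For{each block $J$ with $\max J=t$, from shortest to longest}
\State {\bf (Perturbation)} For each nonempty layer $J^{(l)}$, run the subroutine of Lemma~\ref{lem:offline} on $(x_i)_{i\in J^{(l)}}$ with budget $\eta_{J,l}$ and fresh randomness. Let $\cZ_J$ be the multiset union of the outputs.
\State {\bf (Consistency)} List $\cZ_J$ as $(z^J_i)_{i\in J}$. If $J$ has halves $J',J''$, choose the order to minimize
\begin{equation}\label{eq:match}
\sum_{i\in J'}\|z_i^J-z_i^{J'}\|_\infty+\sum_{i\in J''}\|z_i^J-z_i^{J''}\|_\infty .
\end{equation}
\EndFor
\State {\bf (Output)} Release $\cY_t$, where $y_{i,t}=z_i^J$ for $i\in J\in\cP_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

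We write $e_J=\cT(\{x_i\}_{i\in J},\cZ_J)$ for the total error on a block.

\subsection{The offline subroutine}
We use the following version of \cite[Theorem 1.1]{hvz2023}, in which the output has exactly as many points as the input. Appendix~\ref{sec:app} contains a proof.

\begin{lemma}\label{lem:offline}
For $n\ge1$ and $0<\eta\le1$, there is an $\eta$-DP algorithm, running in time polynomial in $n$ and $d$, that maps $n$ points $U$ in $\Omega$ to $n$ points $V$ in $\Omega$ with
\[
\E\cT(U,V)\le100\,n^{1-1/d}\eta^{-1/d}.
\]
\end{lemma}

\subsection{Inhomogeneous privacy budgets}\label{sec:budget}
A window will be assembled from blocks near its core, so we first pass each demand on to nearby blocks. Let $K^+$ be the set of times within distance $7|K|$ of a block $K$. It is a union of at most $15$ blocks of length $|K|$. Write $J\prec K$ if $J\subset K^+$ and $|J|\le2|K|$. Put
\begin{equation}\label{eq:w}
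w_J=\max\bigg\{|J|^{-1/2},\ \sup_{K:\,J\prec K}\Big(\frac{a_K}{\e}\Big)^p\Big(\frac{|J|}{|K|}\Big)^{1/2}\bigg\},
\qquad v_J=\frac{w_J}{1300}.
\end{equation}

\begin{lemma}\label{lem:spread}
Every block $L$ satisfies $\sum_{J\subset L}|J|v_J\le|L|$. In particular, $0<v_L\le1$.
\end{lemma}

\begin{proof}
Bound the maximum and the supremum in \eqref{eq:w} by sums. Since $\sum_{k\ge0}2^{-k/2}<3.5$,
\[
\sum_{J\subset L}|J|w_J\le4|L|+\sum_K\Big(\frac{a_K}{\e}\Big)^p\sigma_K,
\qquad
\sigma_K=\sum_{J\subset L,\ J\prec K}|J|\Big(\frac{|J|}{|K|}\Big)^{1/2}.
\]
Suppose first that $|K|\le|L|$. Summing over each length of $J$ separately gives $\sigma_K\le5|K^+|\le75|K|$. If $\sigma_K\ne0$, then $K$ lies in one of the at most $15$ blocks forming $L^+$. By \eqref{eq:carleson}, these $K$ contribute at most $75\cdot15\,|L|$.

If $|K|=2^i|L|$ with $i\ge1$, then $\sigma_K\le4\cdot2^{-i/2}|L|$, and $\sigma_K\neq0$ for at most $15$ blocks of this length. As $a_K\le\e$, these $K$ contribute at most $150|L|$ in total. Finally, $4+1125+150\le1300$.
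\end{proof}

For $t\in J$, let $F_J(t)$ be the sum of $v_{J'}$ over all blocks $J'$ with $t\in J'\subset J$. For $l\ge0$, define
\begin{equation}\label{eq:layers}
J^{(l)}=\{t\in J:\ 2l<F_J(t)\le2l+2\},
\qquad
\eta_{J,l}=\e\Big(\frac{v_J}{5(l+1)^2}\Big)^{1/p}.
\end{equation}
The layers partition $J$. The next lemma is a John--Nirenberg inequality.

\begin{lemma}\label{lem:JN}
For every block $J$ and every $l\geq 0$, we have $|J^{(l)}|\le2^{-l}|J|$.
\end{lemma}

\begin{proof}
We show by induction on $l$ that $|\{t\in J:F_J(t)>2l\}|\le2^{-l}|J|$ for all $J$. The case $l=0$ is trivial. Let $l\geq1$, and consider the maximal blocks $K\subset J$ with
\[
\sum_{J':\,K\subset J'\subset J}v_{J'}>2 .
\]
They partition $\{t\in J:F_J(t)>2\}$. This set has at most $|J|/2$ elements, because $\sum_{t\in J}F_J(t)\le|J|$ by Lemma~\ref{lem:spread}. Maximality gives $F_J\le2+F_K$ on each such $K$. By induction, at most $2^{-(l-1)}|K|$ times in $K$ have $F_J>2l$. Now sum over $K$.
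\end{proof}

\subsection{Consistency}
The matching step makes every final segment of a block accurate. For $s\in J$, put
\[
e(J,s)=\cT\big(\{x_i\}_{i\in J,\,i\ge s},\ \{z^J_i\}_{i\in J,\,i\ge s}\big).
\]
Let $\cC(J,s)$ consist of $J$ and of both halves of every block $K$ with $s\in K\subset J$ and $|K|\geq2$. This family has at most two blocks of each length.

\begin{lemma}\label{lem:consistency}
We have $e(J,s)\le2\sum_{K\in\cC(J,s)}e_K$.
\end{lemma}

\begin{proof}
For a singleton, $e(J,s)=e_J$. Otherwise let $J'$ be the half containing $s$, and let $J''$ be the other half. By the triangle inequality and \eqref{eq:subadd}, the minimum of \eqref{eq:match} is at most $e_J+e_{J'}+e_{J''}$. This bounds the cost of replacing each $z_i^J$, $i\ge s$, by the point with the same index in $\cZ_{J'}$ or $\cZ_{J''}$. The segment $\{i\in J:i\ge s\}$ contains either all of $J''$ or none of it. Therefore
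\[
e(J,s)\le e_J+e_{J'}+2e_{J''}+e(J',s).
\]
On iterating, each block of $\cC(J,s)$ is counted at most twice.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}(a)}\label{sec:upper}

\subsection{Privacy}

\begin{proposition}
Algorithm~\ref{alg:main} is $\e$-private of type $p$.
\end{proposition}

\begin{proof}
Only the Perturbation step reads the data. Fix $t$, and let $J_0\subset J_1\subset\cdots$ be the blocks containing it. Then $F_{J_k}(t)=v_{J_0}+\dots+v_{J_k}$. For a given $l$, the indices $k$ with $t\in J_k^{(l)}$ are consecutive. The first of the corresponding terms $v_{J_k}$ is at most $1$, and the others sum to at most $2$. Hence
\[
\sum_{(J,l):\,t\in J^{(l)}}\eta_{J,l}^p\le\e^p\sum_{l\ge0}\frac{3}{5(l+1)^2}=\frac{\pi^2}{10}\,\e^p\le\e^p,
\]
and (P1) applies.
\end{proof}

\subsection{Accuracy}

\begin{proposition}
Algorithm~\ref{alg:main} satisfies $\E W_1(\mu_I,\nu_I)\lesssim\alpha(I)$ for every window $I$.
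\end{proposition}

\begin{proof}
By \eqref{eq:subadd} and Lemmas~\ref{lem:offline} and~\ref{lem:JN}, every block satisfies
\begin{align}
\E e_J&\le100\sum_{l\ge0}(2^{-l}|J|)^{1-1/d}\eta_{J,l}^{-1/d}\notag\\
&\lesssim|J|^{1-1/d}\big(\e w_J^{1/p}\big)^{-1/d}\sum_{l\ge0}2^{-l/2}(l+1)
\lesssim|J|^{1-1/d}\big(\e w_J^{1/p}\big)^{-1/d}.\label{eq:block}
\end{align}

Let $I=[s,t]$ have core $K$. Since $\Omega$ has diameter $1$, we may assume that $\alpha(I)<1$. Then $a_K|K|\ge\alpha(I)^{-d}$. If $J\prec K$, then \eqref{eq:w} gives $\e w_J^{1/p}\ge a_K(|J|/|K|)^{1/(2p)}$, so \eqref{eq:block} yields
\begin{equation}\label{eq:near}
\E e_J\lesssim\alpha(I)|K|\Big(\frac{|J|}{|K|}\Big)^{1-\frac1d-\frac1{2pd}}
\lesssim\alpha(I)|K|\Big(\frac{|J|}{|K|}\Big)^{1/4}.
\end{equation}
The last step uses $|J|\le2|K|$ and the fact that the exponent lies in $[1/4,1]$.

Let $J_0\in\cP_t$ contain $s$. Let $\cC$ be the union of $\cC(J_0,s)$ and the family of blocks of $\cP_t$ to the right of $J_0$. By \eqref{eq:subadd} and Lemma~\ref{lem:consistency},
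\[
|I|\,W_1(\mu_I,\nu_I)\le2\sum_{J\in\cC}e_J .
\]
By Lemma~\ref{lem:ripe}, $\cC$ has at most four blocks of each length. Each of them has length at most $|I|<4|K|$ and lies in $[s-|I|,t]\cap\N\subset K^+$. Thus $J\prec K$ for all $J\in\cC$. Summing the geometric series in \eqref{eq:near} gives $|I|\,\E W_1(\mu_I,\nu_I)\lesssim\alpha(I)|K|\le\alpha(I)|I|$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}(b)}\label{sec:lower}

Let $\cM$ be $\e$-private of type $p$, with outputs $\nu_I$ satisfying \eqref{eq:attain}.

\subsection{Selection of blocks}
We first need a crude bound for one window. For pure privacy, bounds of this kind appear in \cite{bsv2024}.

\begin{lemma}\label{lem:single}
Every window satisfies $\alpha(I)\ge|I|^{-1/d}/48$.
\end{lemma}

\begin{proof}
Let $n=|I|$ and $r=n^{-1/d}/6$. Draw $x_t$, $t\in I$, independently and uniformly from $\Omega$, and set the other records to $0$. For a probability measure $\nu$, let $G(\nu)$ be the set of $x\in\Omega$ whose ball of radius $r$ has $\nu$-mass at least $1/(2n)$. By Fubini's theorem and Markov's inequality, $G(\nu)$ has volume at most $2n(2r)^d\le2/9$.

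If $x_t$ is replaced by $0$ in the input, the output becomes independent of $x_t$. So (P2) gives $\mathbb P(x_t\in G(\nu_I))\le2/9+1/2<3/4$. When $x_t\notin G(\nu_I)$, any transport to $\nu_I$ moves at least half of the mass $1/n$ of this record by at least $r$. Hence $\E W_1(\mu_I,\nu_I)\ge r/8$.
\end{proof}

Fix a block $L$ and put $c=2^{-10}$ and $N=4^d$. For each block $J$, let $I_J$ minimize $\alpha$ among the windows with core $J$. Let $\cF$ be the family of blocks $J\subset L$ with $\alpha(I_J)\le c$. For $J\in\cF$, define the \emph{level} $j_J\ge0$, the number $b_J$ and the \emph{weight} $\omega(J)$ by
\[
c\,16^{-j_J-1}<\alpha(I_J)\le c\,16^{-j_J},
\qquad b_J=N^{2j_J},
\qquad \omega(J)=b_J^p|J|^{1-p}.
\]
Lemma~\ref{lem:single} gives $16^{j_J}\le48c(4|J|)^{1/d}\le|J|^{1/d}/2$. Thus $b_J\le|J|/4$, and in particular $J$ has two halves. We will prove that
\begin{equation}\label{eq:goal}
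\sum_{J\in\cF}\omega(J)\le C_1\e^p|L|
\end{equation}
for an absolute constant $C_1\ge1$.

This implies Theorem~\ref{thm:main}(b) for any $C\geq16C_1/c$. Indeed, under the profile $C\alpha$, a block $J\subset L$ has demand zero unless $J\in\cF$, and then its demand is at most $(16/(cC))^db_J/|J|\le b_J/(C_1|J|)$.

To prove \eqref{eq:goal}, we may assume $\cF\neq\emptyset$. We keep a constant fraction of the weight while arranging that, wherever two blocks overlap, the one of lower level is much shorter.

\begin{lemma}[Thinning]\label{lem:thin}
There is a family $\cE$ of halves of members of $\cF$ with the following properties. Each $E\in\cE$ inherits $j_E$, $b_E$ and $I_E$ from its parent, and $\omega(E)=b_E^p|E|^{1-p}$.
\begin{enumerate}[(i)]
\item Distinct members of the same level are disjoint.
\item If $E,E'\in\cE$ intersect and $j_{E'}=j_E-i$ with $i\ge1$, then $|E'|\le(2N)^{-i}|E|$.
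\item $\sum_{E\in\cE}\omega(E)\ge\frac13\sum_{J\in\cF}\omega(J)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\cF_j$ be the set of members of level $j$. Call $J\in\cF_j$ \emph{branching} if each of its halves contains a member of $\cF_j$. Send a branching block to the leftmost inclusion-minimal member of $\cF_j$ in its right half. This map is injective. For if $J\subsetneq J'$ had the same image, then $J$ would lie in the right half of $J'$, and the left half of $J$ would contain a minimal member further to the left. The image of $J$ is not branching, and its weight is at least $\omega(J)$. So the non-branching blocks carry at least half of the weight of $\cF_j$.

From each non-branching $J\in\cF_j$, choose a half $E$ that contains no member of $\cF_j$. Then $\omega(E)\ge\omega(J)$. These halves are disjoint, since $E\subsetneq E'$ would force the parent of $E$ to lie in $E'$. Doing this at every level gives a family $\cE_0$ that satisfies (i) and has at least half of the weight of $\cF$.

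For each $E\in\cE_0$ and $i\ge1$, mark all $E'\in\cE_0$ of level $j_E-i$ that meet $E$ and have $|E'|>(2N)^{-i}|E|$. They are disjoint, so either one of them contains $E$ and is the only one, or they all lie in $E$. In both cases there are at most $(2N)^i$ of them. Their total weight is at most
\[
(2N)^i\cdot N^{-2ip}(2N)^{i(p-1)}\omega(E)=(2/N)^{ip}\omega(E)\le8^{-i}\omega(E).
\]
Hence the marked blocks carry at most $1/7$ of the weight of $\cE_0$. Let $\cE$ consist of the unmarked ones.
\end{proof}

Every $E\in\cE$ satisfies
\begin{equation}\label{eq:E}
E\subset I_E,\qquad |I_E|<8|E|,\qquad b_E\le|E|,\qquad \alpha(I_E)\le c\,16^{-j_E}.
\end{equation}
Put $\Sigma=\sum_{E\in\cE}\omega(E)$. It remains to show that $\Sigma\lesssim\e^p|L|$.

\subsection{A random stream}
We expand points in base $4$, with digits in $\Gamma=\{0,1,2,3\}^d$, a set of size $N$. A word of $k$ digits is identified with a half-open cube of side $4^{-k}$. Let $\cQ_E$ be the set of the $b_E$ cubes given by words of length $2j_E$.

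For $E\in\cE$ and $Q\in\cQ_E$, draw an \emph{offset} $\zeta_E$ uniformly from $\Gamma$ and a \emph{bias} $\theta_{E,Q}$ uniformly from $[-1,1]$, all independently. We call these the parameters. Put
\[
\zeta_E^+=\zeta_E,\qquad \zeta_E^-=\zeta_E+(2,0,\dots,0)\pmod 4 .
\]
Set $x_t=0$ for $t\notin L$. Given the parameters, the records $x_t$, $t\in L$, are independent. Each has $1+2\max_Ej_E$ digits, drawn in order as follows.
\begin{itemize}
\item Suppose that $k=2j_E+1$ for some $E\in\cE$ containing $t$. By Lemma~\ref{lem:thin}(i), this $E$ is unique. Let $Q_{t,E}\in\cQ_E$ be the word formed by the preceding digits of $x_t$. Draw a sign $\xi_{t,E}\in\{\pm1\}$ with mean $\theta_{E,Q_{t,E}}$. The $k$th digit is $\zeta_E^+$ or $\zeta_E^-$ according to this sign.
\item Otherwise the $k$th digit is uniform in $\Gamma$.
\end{itemize}
Expectations below include the parameters, the stream and the randomness of $\cM$. The offsets and the thinning ensure that the records of each $E$ are well spread.

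\begin{lemma}\label{lem:collision}
Fix $E\in\cE$, and let $n_Q=|\{t\in E:Q_{t,E}=Q\}|$. Then $\E\sum_{Q\in\cQ_E}n_Q^2\le3|E|^2/b_E$.
\end{lemma}

\begin{proof}
Fix distinct $s,t\in E$. Call a position $k$ \emph{shared} if $k=2j_{E'}+1$ for some $E'\in\cE$ containing both $s$ and $t$. If $k$ is not shared, then the $k$th digits of $x_s$ and $x_t$ are independent and uniform, conditionally on their earlier digits. This is because any offsets involved belong to different blocks and are independent of the earlier digits and of the current signs.

Let $i=i(s,t)\ge0$ be the largest integer such that $s$ and $t$ lie in a common member of $\cE$ of level $j_E-i$. At most $i$ of the first $2j_E$ positions are shared, so
\[
\mathbb P(Q_{s,E}=Q_{t,E})\le N^{i}/b_E .
\]
For fixed $s$ and $i$, parts (i) and (ii) of Lemma~\ref{lem:thin} leave at most $(2N)^{-i}|E|$ choices of $t$. Adding the pairs with $s=t$, we get
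\[
\E\sum_Qn_Q^2\le|E|+\frac{|E|^2}{b_E}\sum_{i\ge0}2^{-i}\le\frac{3|E|^2}{b_E},
\]
where the last step uses $b_E\le|E|$.
\end{proof}

\subsection{Accuracy reveals the biases}

\begin{lemma}\label{lem:decode}
Let $\kappa=10^{-4}$. There are statistics $h_{E,Q}\in[-1,1]$, depending only on the output of $\cM$ and on the offsets, such that
\[
\sum_{Q\in\cQ_E}\E[\theta_{E,Q}\,h_{E,Q}]\ge\kappa\,b_E\qquad\text{for every }E\in\cE .
\]
\end{lemma}

\begin{proof}
Fix $E$ and drop it from the subscripts. Let $\delta=16^{-j}$ be the side of the cubes $Q\in\cQ$, and let $Q^\pm\subset Q$ be the subcube with next digit $\zeta^\pm$. These $2b$ subcubes have side $\delta/4$, and the lower corners of any two differ by at least $\delta/2$ in some coordinate. So their mutual distances are at least $\delta/4$. Define
\[
\phi_Q(x)=\Big(1-\frac8\delta\dist(x,Q^+)\Big)_+-\Big(1-\frac8\delta\dist(x,Q^-)\Big)_+ .
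\]
The $2b$ bumps appearing here are nonzero on disjoint sets. Hence $\sum_Q|\phi_Q|\le1$, and every sum $\sum_Q\pm\phi_Q$ is $(8/\delta)$-Lipschitz on the convex set $\Omega$. By duality and \eqref{eq:E},
\begin{equation}\label{eq:dual}
\E\sum_Q|\mu_I(\phi_Q)-\nu_I(\phi_Q)|\le\frac8\delta\,\alpha(I)\le\frac1{128}.
\end{equation}
Let $g$ be the nearest-point map from $\mathbb R$ onto $[-108,108]$, and set
\[
h_Q=g\big(b\,\nu_I(\phi_Q)\big)/108 .
\]

We first compute the correlation with $\mu_I$ in place of $\nu_I$. Put $m=|I|/b$ and write $b\,\mu_I(\phi_Q)=U_Q+V_Q$, where
\[
U_Q=\frac1m\sum_{t\in E}\phi_Q(x_t)=\frac1m\sum_{t\in E:\,Q_t=Q}\xi_t,
\qquad
V_Q=\frac1m\sum_{t\in I\setminus E}\phi_Q(x_t).
\]
The biases of $E$ are independent of the offsets and the records outside $E$, taken together. For each $t\in E$ they are also independent of $Q_t$. Therefore
\begin{equation}\label{eq:signal}
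\E[\theta_Q\,g(V_Q)]=0,\qquad
\sum_Q\E[\theta_QU_Q]=\frac1m\sum_{t\in E}\E\theta_{Q_t}^2=\frac{|E|}{3m}.
\end{equation}

Let $\Delta_Q=g(U_Q+V_Q)-g(V_Q)-U_Q$. Since $g$ is nondecreasing and 1-Lipschitz, $|\Delta_Q|\le|U_Q|\le n_Q/m$. Moreover, $\Delta_Q=0$ unless $|U_Q|+|V_Q|>108$. This happens for at most $b/108$ cubes, because $\sum_Q(|U_Q|+|V_Q|)\le b$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:collision},
\[
\E\sum_Q|\Delta_Q|\le\frac1m\Big(\frac b{108}\cdot\frac{3|E|^2}{b}\Big)^{1/2}=\frac{|E|}{6m}.
\]
Together with \eqref{eq:signal} and \eqref{eq:E}, this gives
\[
\sum_Q\E\big[\theta_Q\,g(b\,\mu_I(\phi_Q))\big]\ge\frac{|E|}{6m}\ge\frac b{48}.
\]
By \eqref{eq:dual}, replacing $\mu_I$ by $\nu_I$ loses at most $b/128$. Finally, $(1/48-1/128)/108>\kappa$.
\end{proof}

\subsection{Pure privacy}
Let $p=1$, so that $\Sigma=\sum_Eb_E$ is the number of biases. Put $S=\sum_{E,Q}\theta_{E,Q}h_{E,Q}$. Define $S^0$ in the same way, with the same parameters but with $\cM$ run on the zero stream. In $S^0$ the statistics $h_{E,Q}$ are independent of the biases, so Hoeffding's lemma gives $\E e^{\kappa S^0}\le e^{\kappa^2\Sigma/2}$.

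Apply Lemma~\ref{lem:decode}, Jensen's inequality, and then (P3) conditionally on the parameters and the stream:
\[
\kappa^2\Sigma\le\kappa\E S\le\log\E e^{\kappa S}
\le\e|L|+\log\E e^{\kappa S^0}\le\e|L|+\kappa^2\Sigma/2 .
\]
Thus $\Sigma\le2\e|L|/\kappa^2$.

\subsection{Concentrated privacy}
Let $p=2$ and $u_E=b_E/|E|$, so that $\Sigma=\sum_Eu_Eb_E=\sum_Eu_E^2|E|$. We first verify the fingerprinting identity for our stream:
\begin{equation}\label{eq:finger}
\E\bigg[h_{E,Q}\sum_{t\in E:\,Q_{t,E}=Q}(\xi_{t,E}-\theta_{E,Q})\bigg]=2\E[\theta_{E,Q}h_{E,Q}].
\end{equation}
Condition on all parameters except $\theta=\theta_{E,Q}$. The probability of a given array of digits depends on $\theta$ only through the factors $(1+\theta\xi_{t,E})/2$ with $t\in E$ and $Q_{t,E}=Q$. The logarithmic derivative of such a factor is $(\xi_{t,E}-\theta)/(1-\theta^2)$. So $G(\theta)=\E[h_{E,Q}\mid\theta]$ is a polynomial, and the left side of \eqref{eq:finger} equals
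\[
\frac12\int_{-1}^1(1-\theta^2)G'(\theta)\,d\theta=\frac12\int_{-1}^12\theta\,G(\theta)\,d\theta .
\]
This proves \eqref{eq:finger}.

For $t\in L$, define
\[
S_t=\sum_{E\ni t}u_E\,h_{E,Q_{t,E}}\,\big(\xi_{t,E}-\theta_{E,Q_{t,E}}\big).
\]
By \eqref{eq:finger} and Lemma~\ref{lem:decode}, $\sum_{t\in L}\E S_t\ge2\kappa\Sigma$.

Define $S_t'$ in the same way, but compute the statistics $h$ from a run of $\cM$ in which $x_t$ is replaced by $0$. Conditionally on the parameters, this run is independent of $x_t$. Condition on both, and order the terms of $S'_t$ by increasing level. They are martingale differences as the digits of $x_t$ are revealed. Given the earlier digits, the term of $E$ lies in an interval of length at most $2u_E$. Hoeffding's lemma therefore gives
\[
\log\E e^{2\kappa S'_t}\le2\kappa^2\sum_{E\ni t}u_E^2 .
\]
Now apply (P2) conditionally on the parameters and the stream, and then Jensen's inequality:
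\[
2\kappa\E S_t\le\frac{\e^2}2+\log\E e^{2\kappa S_t'}\le\frac{\e^2}2+2\kappa^2\sum_{E\ni t}u_E^2 .
\]
Summing over $t\in L$ yields $4\kappa^2\Sigma\le\e^2|L|/2+2\kappa^2\Sigma$, that is, $\Sigma\le\e^2|L|/(4\kappa^2)$.

For both values of $p$, Lemma~\ref{lem:thin}(iii) now gives \eqref{eq:goal} with $C_1=6/\kappa^2$. The proof of Theorem~\ref{thm:main} is complete. \qed

\section{Proofs of the corollaries}\label{sec:cor}

Windows without a requirement receive $\alpha(I)=1$, and $C\geq1$ is the constant of Theorem~\ref{thm:main}.

\begin{proof}[Proof of Corollary~\ref{cor:all}]
Let $\alpha(I)=R(\e|I|)^{-1/d}$ for $I\subset[1,T]$. If $R\ge1$, then $a_J\le4\e R^{-d}$, and $a_J=0$ unless $1/(4\e)<|J|\le T$. Hence
\[
\Lambda_p(\alpha)\le4\e R^{-d}\big(\log_2(\e T)+3\big)^{1/p},
\]
and Theorem~\ref{thm:main}(a) gives the upper bound.

Conversely, suppose that $\alpha$ is attained for some $R>0$, and put $M=(CR)^d$. Let $L$ be the core of $[1,T]$, so $|L|>T/2$. Under $C\alpha$, every block $J\subset L$ with $|J|>M/\e$ has demand at least $\e/M$. By Theorem~\ref{thm:main}(b), either $M\ge\e|L|>2$ or $\e/M\le\e$, so $M\ge1$. There are at least $\log_2(\e T/(2M))$ block lengths in $(M/\e,|L|]$. Theorem~\ref{thm:main}(b) now gives $\log_2(\e T/(2M))\le M^p$, and so $\log_2(\e T)\le3M^p$.
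\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
For $\alpha(I)=Rf(|I|)$ and $|J|=2^k$, we have
\[
a_J\le R^{-d}2^{-k}f(2^{k+2})^{-d}.
\]
For all large $k$ we also have $a_J\ge R^{-d}2^{-k}f(2^k)^{-d}$. If the series converges, then $\Lambda_p(\alpha)\le\e$ for large $R$. If it diverges, then $\Lambda_p(\alpha)=\infty$ for every $R$. Apply Theorem~\ref{thm:main}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:porous}]
Let $\alpha(I)=R(\e|I|)^{-1/d}$ when $\min I\in A$. Then $a_J\le4\e R^{-d}$. Since a core is leftmost, $a_J\neq0$ only if $J$ or the preceding block of the same length meets $A$.

Suppose that $A$ is porous with parameter $k$. Among the blocks of length $2^{-i}|L|$ in a block $L$, the proportion meeting $A$ is at most $(1-2^{-k})^{\lfloor i/k\rfloor}$. The proportion with nonzero demand is at most twice this number plus $2^{-i}$. Summing over $i$ gives
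\[
\Lambda_p(\alpha)\le4\e R^{-d}(k2^{k+1}+2)^{1/p},
\]
which is at most $\e$ for some $R$ depending only on $k$.

Suppose that $A$ is not porous, and fix $R$. For every $k$ there is a block $L$ with $|L|\geq2^k$ in which all blocks of length $2^{-k}|L|$ meet $A$. Let $1\le i<k$, and let $J\subset L$ be any block of length $2^{-i}|L|$ other than the first. The right half of the preceding block contains some $s\in A$, and $[s,\max J]$ has core $J$. Thus $a_J\ge\e R^{-d}$ whenever $|J|>R^d/\e$. For each $i$, these blocks cover at least half of $L$, and the number of $i$ for which they are too short is bounded independently of $k$. Letting $k\to\infty$ shows that $\Lambda_p(\alpha)=\infty$ for every $R$.
\end{proof}

\section{Time complexity}\label{sec:time}

We count arithmetic operations, noise samples and evaluations of $\alpha$. The blocks ending at time $t$ have total length less than $2t$.
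\begin{itemize}
\item (Budgets) Since $a_K\le\e$, blocks with $|K|>|J|^2$ do not affect the maximum in \eqref{eq:w}. Each weight needed at time $t$ thus involves $O(\log(2t))$ demands $a_K$ with $|K|\le t^2$. Each demand is a maximum over $O(|K|^2)$ windows.
\item (Perturbation) There are at most $2t$ calls to the subroutine of Lemma~\ref{lem:offline}, each on at most $t$ points.
\item (Consistency and Output) Minimizing \eqref{eq:match} is an assignment problem, solvable in time $O(|J|^3+d|J|^2)$. Writing $\cY_t$ takes time $O(dt)$.
\end{itemize}
Step $t$ is therefore polynomial in $t$ and $d$. The block of $\cP_t$ containing $i$ can only grow with $t$, so each synthetic record is revised at most $\log_2t$ times by time $t$.

\appendix

\section{Additional proof for the offline subroutine}\label{sec:app}

\begin{proof}[Proof of Lemma~\ref{lem:offline}]
We use hierarchical noisy counts as in \cite{hvz2023}. If $\eta n<2^d$, output $n$ copies of $0$. The cost is at most $n\le2n(\eta n)^{-1/d}$.

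Otherwise choose $r\ge1$ with $2^{rd}\le\eta n<2^{(r+1)d}$. Let $\mathcal D_j$ be the dyadic partition of $\Omega$ into cubes of side $2^{-j}$. For $1\le j\le r$ and $Q\in\mathcal D_j$, add to the count $U(Q)$ an independent Laplace variable $\lambda(Q)$ of scale $s_j=6(3/2)^{r-j}/\eta$. Changing one record changes the counts of each level by at most $2$ in $\ell_1$, and $\sum_j2/s_j\le\eta$. So the noisy counts are $\eta$-DP.

For an array $u$ indexed by these cubes, put
\[
\|u\|=\sum_{j=1}^r2^{-j}\sum_{Q\in\mathcal D_j}|u(Q)| .
\]
Among the multisets of $n$ centers of cubes in $\mathcal D_r$, output a multiset $V$ whose counts are closest to the noisy counts in this norm. The tree of cubes has $O(n)$ nodes. Hence $V$ can be found in polynomial time by dynamic programming over the number of points placed in each subtree. Some candidate has exactly the counts of $U$, so $\|U-V\|\le2\|\lambda\|$.

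Match $U$ with $V$ as far as possible inside the cubes of $\mathcal D_r$, then inside those of $\mathcal D_{r-1}$, and so on. After level $j$, exactly $\frac12\sum_{Q\in\mathcal D_j}|U(Q)-V(Q)|$ points of $U$ are unmatched, and a pair matched at level $j-1$ costs at most $2^{-j+1}$. Thus $\cT(U,V)\le n2^{-r}+\|U-V\|$. Since $d\ge2$,
\[
\E\|\lambda\|=\sum_{j=1}^r2^{j(d-1)}s_j\le\frac{6\cdot2^{r(d-1)}}{\eta}\sum_{i\ge0}\Big(\frac34\Big)^i\le24\,n2^{-r}.
\]
It follows that $\E\cT(U,V)\le49\,n2^{-r}\le98\,n(\eta n)^{-1/d}$.
\end{proof}

\end{document}
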